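\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\PA}{\mathfrak{P}_{\fA}}
\newcommand{\PJ}{\mathfrak{P}_{\fJ}}
\newcommand{\effB}{\sigma_{\mathrm{eff},\fB}}
\newcommand{\effE}{\sigma_{\mathrm{eff},\fE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{An Elementary Proof for Jammer-Aided Secure Over-The-Air Averaging on the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelakovi\'c and Sta\'nczak showed that a friendly jammer can protect the over-the-air (OTA) computation of a uniformly distributed average on an additive white Gaussian noise (AWGN) channel with known gains, provided that the jammer has a higher signal-to-noise ratio at the legitimate receiver than at the eavesdropper. We give a short, self-contained proof of their theorem, with the same mean square error bounds and exponentially small remainders. A union bound and a variance estimate take the place of compound channel coding and the channel resolvability theorem. If the gain from the jammer to the eavesdropper is nonzero, the same construction also yields semantic security with a total variation distance of order $n^{-1/2}$ at block length $n$.
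\end{abstract}

\section{Introduction}
\label{sec:introduction}
In analog OTA computation, several transmitters send at the same time and let the channel add up their values. The channel performs this addition for an eavesdropper as well. Frey, Bjelakovi\'c and Sta\'nczak~\cite{frey2020towards} proposed to counter this with a jammer that sends a random word from a public code book. If the legitimate receiver hears the jammer better than the eavesdropper does, it can decode and subtract this word, while the eavesdropper cannot. Their main theorem makes this precise for averages over the AWGN channel. Up to exponentially small terms, the receiver has the mean square error (MSE) of an unjammed system, and the eavesdropper has at least the MSE of a system jammed with white noise.

In this paper, we derive that theorem from two observations. First, the transmitters occupy only one of the $n$ dimensions of the signal space. It is therefore enough to add a scalar \emph{mask} in this dimension and to send a \emph{label} that identifies the mask in the other dimensions, where the data do not interfere. Second, no particular rate has to be achieved. We can thus afford to use binary labels of a large constant amplitude in a small fraction of the dimensions. At a large enough amplitude, any advantage of the receiver over the eavesdropper is sufficient for the crudest random coding estimates to succeed.

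\subsection{Prior Work}
\label{sec:literature}

\paragraph{Secure OTA computation}
The system model, the security notions, the transmitters' pre-processing and Theorem~\ref{theorem:main} are all from~\cite{frey2020towards}. So is the plan of drawing a jamming code book that is small enough to be decoded by the receiver and large enough to imitate an ideal distribution at the eavesdropper. The proof in~\cite{frey2020towards}, which is the only one we know of, treats the data as the state of a compound channel. It develops a coding theorem for compound channels with continuous alphabets, verifies an approximation property for Gaussian channels, imports the resolvability theorem of~\cite{frey2018resolvability}, and extends both coding results to cost constraints. Later work such as~\cite{massny2023secure,nordlund2025secure} obtains MSE security in a different model, in which the transmitters themselves generate correlated noise.

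\paragraph{Friendly Jamming}
Artificial noise and cooperative jamming were studied for digital messages in~\cite{negi2005secret,tekin2008general}. A helper whose dummy code words are decoded by the receiver and confuse the eavesdropper appears in the noise forwarding scheme of Lai and El~Gamal~\cite{lai2008relay}. The mask used here is a real-valued analog of the one-time pad~\cite{shannon1949communication}.

\paragraph{Random Coding and Channel Resolvability}
Both of our estimates are classical in kind, and we prove them in full. The first is the Bhattacharyya union bound~\cite{gallager1968information}. The second is the variance calculation at the core of soft covering proofs~\cite{wyner1975common,han1993approximation,hayashi2006general,cuff2013distributed}, without the usual truncation to a typical set. The quantity that controls it is Sibson's information of order infinity~\cite{sibson1969information}, also known as maximal leakage~\cite{issa2020operational}. Removing the constant component of a signal in order to decode under an unknown offset is a familiar device as well; see, e.g.,~\cite{immink2014minimum}. What we add is a design of the jamming signal for which these tools suffice.

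\subsection{Summary of the Contributions and Outline}
This paper contains two results for the AWGN model of~\cite{frey2020towards}, both under the assumption that the jammer is stronger at the receiver than at the eavesdropper:
\begin{enumerate}
 \item We prove the main theorem of~\cite{frey2020towards} for an arbitrarily small advantage of the receiver. The proof uses no coding theorem, no typicality argument and no correction of code words that violate the power constraint.
 \item We show that if the jammer reaches the eavesdropper at all, a different distribution of the mask gives $O(n^{-1/2})$-semantic security. Whether semantic security is achievable is asked in~\cite{frey2020towards}.
\end{enumerate}
The auxiliary theorems of~\cite{frey2020towards} apply to more general channels. We neither use nor reprove them.

Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:coding} constructs the code book, and Section~\ref{sec:jamming} turns it into a jamming strategy and completes the proofs. Section~\ref{sec:conclusion} lists some remaining questions.

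\section{System Model and Main Result}
\label{sec:model}
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and we recall that $\Phi(-x)\le\exp(-x^2/2)$ for $x\ge0$. The total variation distance between probability measures $\mu$ and $\nu$ is $\sup_S|\mu(S)-\nu(S)|$, which is half the $L^1$ distance of their densities. Applied to random variables, the term refers to their distributions.

\subsection{Distributed Function Approximation with Jamming (DFA-J)}
Each of the transmitters $\fA_1,\dots,\fA_K$ holds a value $s_k\in[-1,1]$, and the receiver $\fB$ is interested in
\[
\theta:=f(s_1,\dots,s_K):=\frac1K\sum_{k=1}^K s_k .
\]
A \emph{DFA-J scheme} of block length $n$ has three parts. A pre-processor at each $\fA_k$ turns $s_k$ into a channel input $T_k^n\in\R^n$ whose components are i.i.d.\ given $s_k$; ours will be deterministic and all equal. A jamming strategy is a distribution from which the jammer $\fJ$ draws its input $X^n\in\R^n$, independently of the data. A post-processor at $\fB$ maps the channel output $Y^n$ to an estimate of $\theta$. The eavesdropper $\fE$ knows the scheme and observes its own channel output $Z^n$. The terminals share no randomness.

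\begin{definition}[\cite{frey2020towards}]
\label{def:security}
\begin{enumerate}
 \item A scheme is \emph{$(f,V)$-MSE-secure} if $\E(d(Z^n)-\theta)^2\ge V$ holds for every measurable $d:\R^n\to[-1,1]$ whenever $\theta$ is uniform on $[-1,1]$.
 \item A scheme is \emph{$\delta$-semantically secure} if the distributions of $Z^n$ for all fixed $(s_1,\dots,s_K)$ lie within total variation distance $\delta$ of a single probability measure.
\end{enumerate}
\end{definition}

\subsection{AWGN Channel Model}
\label{sec:awgn}
The two outputs are
\begin{equation}
\label{eq:channel}
Y^n=h_{\fA\fB}\sum_{k=1}^K T_k^n+h_{\fJ\fB}X^n+N_\fB^n,
\qquad
Z^n=h_{\fA\fE}\sum_{k=1}^K T_k^n+h_{\fJ\fE}X^n+N_\fE^n .
\end{equation}
The noise vectors are independent of the data and the inputs, and have i.i.d.\ centered normal components of variance $\sigma_\fB^2>0$ and $\sigma_\fE^2>0$, respectively. The gains are real constants known to all terminals. We take $h_{\fA\fB},h_{\fA\fE}\ne0$, so that (\ref{eq:effective}) below is defined. For given $\PA,\PJ>0$, every realization of the inputs has to satisfy $\|T_k^n\|^2\le n\PA$ and $\|X^n\|^2\le n\PJ$ in the Euclidean norm.

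\subsection{Main Result}
The guarantees are expressed in terms of the variances
\begin{equation}
\label{eq:effective}
\effB^2:=\frac{\sigma_\fB^2}{h_{\fA\fB}^2K^2\PA},
\qquad
\effE^2:=\frac{\sigma_\fE^2+h_{\fJ\fE}^2\PJ}{h_{\fA\fE}^2K^2\PA}
\end{equation}
and the function
\begin{equation}
\label{eq:psi}
\Psi(t):=\int_0^t\int_{-\infty}^\infty
\left(v+\frac{\varphi(-v)-\varphi(t-v)}{\Phi(t-v)-\Phi(-v)}-u\right)^2
\frac{\varphi(u-v)}{t}\,dv\,du .
\end{equation}

\begin{theorem}[Main theorem of~\cite{frey2020towards}]
\label{theorem:main}
In the model of Section~\ref{sec:awgn}, let $\theta$ be uniform on $[-1,1]$ and suppose that
\begin{equation}
\label{eq:advantage}
a:=\frac{|h_{\fJ\fB}|}{\sigma_\fB}\;>\;b:=\frac{|h_{\fJ\fE}|}{\sigma_\fE}.
\end{equation}
Then there exist $\gamma_1,\gamma_2>0$ and, for every sufficiently large $n$, a DFA-J scheme such that:
\begin{itemize}
 \item The MSE at $\fB$ is at most
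 \begin{equation}
 \label{eq:main-bob}
 \effB^2\,\Psi(2/\effB)+\exp(-n\gamma_1).
 \end{equation}
 \item $(f,V)$-MSE-security holds with
 \begin{equation}
 \label{eq:main-eve}
 V=\effE^2\,\Psi(2/\effE)-\exp(-n\gamma_2).
 \end{equation}
\end{itemize}
\end{theorem}

As in~\cite{frey2020towards}, the transmitters will even satisfy the total energy constraint $\|T_k^n\|^2\le\PA$.

\begin{remark}
In~\cite{frey2020towards}, the assumption that the jammer is stronger at $\fB$ is written without absolute values, which agrees with (\ref{eq:advantage}) for nonnegative gains. For negative gains, strength has to be read as magnitude. For instance, if $\sigma_\fB=\sigma_\fE=\PJ=1$, $h_{\fA\fB}=-h_{\fJ\fB}=1$ and $h_{\fA\fE}=-h_{\fJ\fE}=2$, then the signed inequality holds and $\effE>\effB$, but $\fE$ can simulate $Y^n$ by adding noise to $Z^n/2$.
\end{remark}

The proof of Theorem~\ref{theorem:main} has two steps:
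\begin{itemize}
 \item In Section~\ref{sec:coding}, we attach binary labels to a list of masks. The label tells $\fB$ which mask was used, while $\fE$ sees almost the same as if mask and label had been drawn independently.
 \item In Section~\ref{sec:jamming}, we align the mask with the transmitters' signal. Both terminals are then left with a scalar estimation problem.
\end{itemize}
The scalar problem is the source of the function $\Psi$. The following standard calculation also appears in~\cite{frey2020towards}; a proof is given in the appendix.

\begin{lemma}
\label{lemma:mmse}
Let $\theta$ be uniform on $[-1,1]$, let $N$ be standard normal and independent of $\theta$, and let $\sigma>0$. The minimum MSE for estimating $\theta$ from $\theta+\sigma N$ is $\sigma^2\Psi(2/\sigma)$, and it is attained by an estimator with values in $[-1,1]$. Further observations that are independent of $(\theta,N)$ do not lower it.
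\end{lemma}

Changing only the distribution of the mask gives the following by-product of the proof.

\begin{cor}
\label{cor:semantic}
In addition to the assumptions of Theorem~\ref{theorem:main}, let $h_{\fJ\fE}\neq0$. Then there exist $\gamma_1,\gamma_2>0$ and, for every sufficiently large $n$, a DFA-J scheme whose MSE at $\fB$ is at most (\ref{eq:main-bob}) and which is $\delta$-semantically secure with
\[
\delta=\frac{|h_{\fA\fE}|K\sqrt{\PA}}{|h_{\fJ\fE}|\sqrt{2n\PJ}}+\exp(-n\gamma_2).
\]
\end{cor}

\section{Coding for the Mask}
\label{sec:coding}
This section concerns only the two channels $x\mapsto ax+N$ and $x\mapsto bx+N$ with standard normal noise and $a>b\ge0$.

\subsection{Choice of the Amplitude}
For an amplitude $A>0$, we define
\[
p:=\frac{1+\exp(-a^2A^2/2)}{2},\qquad q:=2\Phi(bA),\qquad \kappa:=pq .
\]
It will turn out that with labels of length $m$, the receiver can handle almost $p^{-m}$ code words, while somewhat more than $q^m$ code words defeat the eavesdropper. We therefore need $\kappa<1$.

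\begin{lemma}
\label{lemma:amplitude}
If $a>b\ge0$, then $\kappa<1$ for all sufficiently large $A$.
\end{lemma}
\begin{proof}
Since $a>b$, we have for large $A$
\[
1-\Phi(bA)\ge\int_{bA}^{bA+1}\varphi(x)\,dx\ge\varphi(bA+1)\ge\exp(-a^2A^2/2)=:\eta ,
\]
and hence $\kappa=(1+\eta)\Phi(bA)\le(1+\eta)(1-\eta)<1$.
\end{proof}

\subsection{Coding Result}
A code word is an element of $\mathcal{X}:=[-L,L]\times\{-A,A\}^m$. Its component with index $0$ is the mask, and its components with indices $1,\dots,m$ form the label.

\begin{theorem}
\label{theorem:code}
Let $a>b\ge 0$, $A,L>0$ and $m\ge1$. Let $U$, $\xi$ and $N$ be independent, where $U$ has any distribution on $[-L,L]$, $\xi$ is uniform on $\{-A,A\}^m$, and $N$ is standard normal in $\R^{1+m}$. Put
\begin{equation}
\label{eq:epsilon}
\varepsilon:=\kappa^{m/2}+\sqrt{1+bL}\;\kappa^{m/4}.
\end{equation}
Then there is a code book $c_1,\dots,c_M\in\mathcal{X}$ such that for $J$ uniform on $\{1,\dots,M\}$ and independent of $N$:
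\begin{enumerate}
 \item \label{item:decode} $J$ can be decoded from the components $1,\dots,m$ of $ac_J+N$ with error probability at most $\varepsilon$.
 \item \label{item:cover} The total variation distance between $bc_J+N$ and $b(U,\xi)+N$ is at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M:=\lceil(q/p)^{m/2}\rceil$, so that
\begin{equation}
\label{eq:size}
(M-1)p^m\le\kappa^{m/2},\qquad q^m/M\le\kappa^{m/2}.
\end{equation}
We draw the code words $c_j=(U_j,\xi_j)$ as $M$ independent copies of $(U,\xi)$.

The decoder outputs an index $j$ for which $a\xi_j$ is closest to its observation. If $\xi_j$ and $\xi_J$ differ in $\ell\ge1$ positions, then $\|a\xi_j-a\xi_J\|=2aA\sqrt{\ell}$. The observation is then at least as close to $a\xi_j$ as to $a\xi_J$ with probability $\Phi(-aA\sqrt{\ell})\le\exp(-\ell a^2A^2/2)$. The last expression also bounds this probability for $\ell=0$. For $j\ne J$, the number $\ell$ is binomial with parameters $m$ and $1/2$. By the union bound, the error probability averaged over code books is therefore at most
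\begin{equation}
\label{eq:union}
(M-1)\,\E\exp(-\ell a^2A^2/2)=(M-1)p^m .
\end{equation}

For the second claim, let $w(z|x):=\prod_{i=0}^m\varphi(z_i-bx_i)$ and $w^*(z):=\max_{x\in\mathcal{X}}w(z|x)$. The two densities to be compared are
\[
\hat r(z):=\frac1M\sum_{j=1}^M w(z|c_j),\qquad r(z):=\E\,w(z|c_1).
\]
For fixed $z$, the first is an average of $M$ i.i.d.\ terms with mean $r(z)$ and values in $[0,w^*(z)]$, so its variance is at most $w^*(z)r(z)/M$. Applying the Cauchy--Schwarz inequality to the expectation and then to the integral, and using $\int r=1$, we get
\begin{equation}
\label{eq:variance}
\E\int|\hat r(z)-r(z)|\,dz
\le\int\sqrt{\frac{w^*(z)r(z)}{M}}\,dz
\le\sqrt{\frac1M\int w^*(z)\,dz}.
\end{equation}
The maximum in $w^*$ can be taken in each component separately. The factor of the mask equals $\varphi(0)$ for $|z_0|\le bL$ and $\varphi(|z_0|-bL)$ otherwise, and every other factor equals $\varphi(|z_i|-bA)$. Hence,
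\begin{equation}
\label{eq:envelope}
\int w^*(z)\,dz=\big(1+2bL\varphi(0)\big)\big(2\Phi(bA)\big)^m\le(1+bL)\,q^m .
\end{equation}

By (\ref{eq:size})--(\ref{eq:envelope}), the sum of the error probability and the total variation distance has expectation at most $\varepsilon$. For at least one code book, this sum is therefore at most $\varepsilon$.
\end{proof}

\begin{remark}
The rate $\log(1/p)$ is the cutoff rate of the receiver's binary-input channel, and $\log q$ is the maximal leakage of the eavesdropper's. In general, both are poor substitutes for mutual information. For $b>0$ and $A\to\infty$, however, they approach $\log2$ with gaps $\exp(-(a^2+o(1))A^2/2)$ and $\exp(-(b^2+o(1))A^2/2)$, respectively. This is why the crude estimates require nothing beyond $a>b$.
\end{remark}

\section{Jamming Strategies Induced by Labeled Masks}
\label{sec:jamming}
By Lemma~\ref{lemma:amplitude}, we can fix $A\ge\sqrt{\PJ}$, independently of $n$, such that $\kappa<1$. We split the jammer's energy evenly between mask and label by choosing
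\[
L:=\sqrt{n\PJ/2},\qquad m:=\left\lfloor\frac{n\PJ}{2A^2}\right\rfloor .
\]
For large $n$, we have $1\le m\le n-1$. Since $m$ grows linearly in $n$ and $L$ only as $\sqrt n$, there is $\gamma>0$ such that the number in (\ref{eq:epsilon}) satisfies $\varepsilon\le\exp(-n\gamma)$ for large $n$. We fix any $\gamma_1,\gamma_2\in(0,\min(\gamma,1/4))$.

Let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\R^n$ with $e_0=(1,\dots,1)/\sqrt n$. Given a distribution of $U$, which we specify below, we take a code book from Theorem~\ref{theorem:code}. The jammer draws $J$ uniformly, and the channel inputs are
\[
T_k^n:=\sqrt{\PA}\,s_k\,e_0,\qquad X^n:=\sum_{i=0}^m c_{J,i}\,e_i .
\]
Every realization satisfies $\|T_k^n\|^2\le\PA$ and $\|X^n\|^2\le L^2+mA^2\le n\PJ$.

Either terminal may negate its output, which leaves (\ref{eq:effective}) unchanged, so we can assume $h_{\fJ\fB},h_{\fJ\fE}\ge0$. By (\ref{eq:channel}) and the rotational invariance of the noise, the coordinates of $Y^n/\sigma_\fB$ and $Z^n/\sigma_\fE$ along $e_0,\dots,e_m$ are
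\begin{equation}
\label{eq:rotated}
Y'=(\alpha\theta,0,\dots,0)+ac_J+N,
\qquad
Z'=(\beta\theta,0,\dots,0)+bc_J+N',
\end{equation}
where $N$ and $N'$ are standard normal vectors, $\alpha:=h_{\fA\fB}K\sqrt{\PA}/\sigma_\fB$ and $\beta:=h_{\fA\fE}K\sqrt{\PA}/\sigma_\fE$. The remaining coordinates of $Z^n$ are noise that is independent of $(s_1,\dots,s_K,J,N')$. They affect neither total variation distances nor the minimum MSE, so we may regard $Z'$ as the entire observation of $\fE$. In this notation, $\effB^2=1/\alpha^2$ and $\effE^2=(1+b^2\PJ)/\beta^2$.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $G$ be centered normal with variance $\PJ$. We set $U:=G$ if $|G|\le L$ and $U:=0$ otherwise, so that $\Prob(U\ne G)=2\Phi(-\sqrt{n/2})\le2\exp(-n/4)$.

The components $Y'_1,\dots,Y'_m$ do not involve the data. From them, $\fB$ obtains by item~\ref{item:decode} of Theorem~\ref{theorem:code} an index $\hat J$ with $\Prob(\hat J\ne J)\le\varepsilon$. It then applies the estimator of Lemma~\ref{lemma:mmse} for $\sigma=\effB$ to $(Y'_0-ac_{\hat J,0})/\alpha$. This statistic coincides with $\theta+N_0/\alpha$ if $\hat J=J$, and the squared error never exceeds $4$. Hence, the MSE is at most $\effB^2\Psi(2/\effB)+4\varepsilon$, which gives (\ref{eq:main-bob}) for large $n$.

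For $\fE$, we compare $Z'$ with
\[
\tilde Z:=(\beta\theta,0,\dots,0)+b(G,\xi)+N',
\]
where $\xi$ is uniform on $\{-A,A\}^m$ and $\theta,G,\xi,N'$ are independent. Here, $\tilde Z_0/\beta$ is $\theta$ plus independent centered normal noise of variance $\effE^2$, and $(\tilde Z_1,\dots,\tilde Z_m)$ is independent of $(\theta,\tilde Z_0)$. By Lemma~\ref{lemma:mmse}, every estimator based on $\tilde Z$ has an MSE of at least $\effE^2\Psi(2/\effE)$. Total variation distance is invariant under a common shift, so item~\ref{item:cover} of Theorem~\ref{theorem:code} shows that for every value of $\theta$, the distance between $Z'$ and $\tilde Z$ is at most $\varepsilon+\Prob(U\ne G)$. For any estimator $d$ with values in $[-1,1]$, the squared error lies in $[0,4]$, and therefore
\[
\E\big(d(Z')-\theta\big)^2
\ge\E\big(d(\tilde Z)-\theta\big)^2-4\big(\varepsilon+\Prob(U\neq G)\big)
\ge\effE^2\Psi(2/\effE)-4\varepsilon-8\exp(-n/4).
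\]
This gives (\ref{eq:main-eve}) for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:semantic}]
We let $U$ be uniform on $[-L,L]$ instead. The analysis of $\fB$ did not depend on the distribution of $U$. For fixed $s_1,\dots,s_K$, the observation $Z'$ is within total variation distance $\varepsilon$ of $(\beta\theta+bU,b\xi)+N'$. Since $b>0$, the variable $bU$ is uniform on an interval of length $2bL$, and a shift by $\beta\theta$ changes its distribution by at most $|\beta|/(2bL)$. So $Z'$ is within distance $|\beta|/(2bL)+\varepsilon$ of $b(U,\xi)+N'$, whose distribution does not depend on the data. Inserting $\beta$, $b$ and $L$ gives the claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have obtained the AWGN guarantees of~\cite{frey2020towards} from a scalar mask and a binary label of large amplitude. Because the label is orthogonal to the data, no compound channel arises. Because the code words are bounded, the power constraint holds by construction. The large amplitude removes the need for typicality arguments, at the price of exponents that can be very small when $a$ is close to $b$. The argument does not settle the following questions:
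\begin{itemize}
 \item What are the best possible exponents $\gamma_1$ and $\gamma_2$ for the pre-processing used here?
 \item Can a different pre-processing make $\delta$ in Corollary~\ref{cor:semantic} exponentially small?
 \item Is there an equally simple proof for fast-fading channels, where the data do not occupy a known direction?
\end{itemize}

\appendix
\begin{proof}[Proof of Lemma~\ref{lemma:mmse}]
The MSE is minimized by the conditional mean of $\theta$, which lies in $[-1,1]$ and is not changed by observations independent of $(\theta,N)$. To calculate its error, put $t:=2/\sigma$, $S:=(\theta+1)/\sigma$ and $W:=S+N$. The pair $(S,W)$ has the density $\varphi(u-v)/t$ on $[0,t]\times\R$. Since $\varphi'(x)=-x\varphi(x)$,
\[
\E(S\,|\,W=v)
=v+\frac{\int_0^t(u-v)\varphi(u-v)\,du}{\int_0^t\varphi(u-v)\,du}
=v+\frac{\varphi(-v)-\varphi(t-v)}{\Phi(t-v)-\Phi(-v)} .
\]
Thus, (\ref{eq:psi}) says that $\Psi(t)=\E\big(\E(S|W)-S\big)^2$. The lemma follows because $\theta=\sigma S-1$ and $\theta+\sigma N=\sigma W-1$.
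\end{proof}

\end{document}
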